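# Sampling the Generalizations of Program Paths: Successors versus Predecessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning for structural statistical software testing assumes that one can sample uniformly the least general generalization of two program paths, each path being described by the successor of every occurrence of every node. This paper shows that no polynomial-time sampler exists unless NP = RP, even for flow graphs with a single loop. Recording predecessors instead changes the picture. On reducible flow graphs, the paths that satisfy any number of predecessor constraints and unary visit bounds (with no separate bound on total length) can be approximately counted and sampled. The time is polynomial for bounded loop nesting and quasi-polynomial in general. The proof rests on a new inequality, showing that closing a loop preserves the Lorentzian property. Reducibility is needed: with one edge added to a single-loop graph, the existence of a path with given visit counts is NP-complete.

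## 1 Introduction

Learning methods enter software testing through a simple cycle. A few paths known to be feasible are generalized, new paths are drawn from the generalization, and a constraint solver labels them. Baskiotis, Sebag and Gaudel [1] build this cycle on the *extended Parikh map*, which records how often a path visits each node and which node follows each visit. Their analysis assumes uniform samples from the least general generalization (lgg) of two paths. Their implementation draws the samples by a local rule, on the grounds that an lgg is a conjunction.

The question studied here is whether such a conjunction can be sampled at all. Each of its constraints concerns a single node. The difficulty is that the choices made at different nodes must assemble into one connected path.

The answer depends on the direction in which the attributes look. With successors, it is NP-complete to decide whether an lgg contains any path besides the two it came from. With predecessors, connectivity becomes a local condition on reducible graphs. This leads to an approximate sampler, polynomial for bounded loop nesting and quasi-polynomial otherwise. Its main obstacle is the loops that a path may either enter or skip.

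Section 2 fixes the terminology. Section 3 states the results and proves them, using a summation routine that is established in Section 4. Section 5 discusses related work and what remains open.

## 2 Position of the problem

A *flow graph* is a digraph $(\Sigma,E)$ with a start node $v_s$, which has no incoming edge and reaches every node, and a final node $v_f\neq v_s$, which has no outgoing edge. A *path* is a walk from $v_s$ to $v_f$; it may repeat nodes and edges.

A node $h$ *dominates* $v$ if every walk from $v_s$ to $v$ contains $h$. An edge $v\to h$ is a *back edge* if $h$ dominates $v$, and $h$ is then a *header*. The other edges are *forward*. The graph is *reducible* if the forward edges form no cycle [3].

The *loop* of a header $h$ consists of $h$ and the nodes that reach the tail of a back edge into $h$ without visiting $h$. Three standard facts are used:

- A header dominates its loop.
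- The edges entering a loop from outside are exactly the forward edges into its header.
- Loops with distinct headers are nested or disjoint.

For an integer vector $p$, write $|p|=\sum p_i$ and $p!=\prod p_i!$. Square brackets around a statement denote its indicator.

## 3 Overview

This section defines the two representations and shows why the successor map fails. The algorithm for the predecessor map is then built in three steps.

### 3.1 Two extended Parikh maps

Let $|s|_v$ be the number of occurrences of $v$ in the path $s$. The *successor map* of [1] adds an attribute for the node following the $i$-th occurrence of $v$. The *predecessor map* records instead the node preceding it. The two maps carry the same information about a conditional whose branches always rejoin at a dedicated node: the $i$-th decision can be read from the $i$-th arrival at the join.

**Definition: conjunctions.** A *conjunction* $C$ gives bounds $\ell_v\le |s|_v\le u_v$ for all nodes, and a list of equalities "attribute = node". An equality requires its occurrence to exist. The conjunction is identified with the set of paths satisfying it. The input size $n$ is $|\Sigma|+|E|+\sum u_v$ plus the number of equalities. The conjunction $lgg(s,s')$ has the tightest bounds, and all the equalities, that hold for both $s$ and $s'$.

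**Definition: optional loops.** The *required* nodes are $v_s$, $v_f$, the nodes with $\ell_v\ge1$, the nodes named in an equality, and all their dominators. A loop is *optional* if its header is not required, in which case it contains no required node. Let $d$ be the largest number of nested optional loops.

**Theorem 1: successors.** *In the successor map, it is NP-complete to decide whether $lgg(s,s')$ contains a third path. This holds for reducible graphs with a single loop, and for paths with equal visit counts. Unless NP = RP, no polynomial-time algorithm samples these sets within total variation distance $1/2$ of uniform.*

**Theorem 2: predecessors.** *Let $C$ be a conjunction in the predecessor map of a reducible graph. Emptiness of $C$ is decidable in polynomial time. For $0<\varepsilon<1$, randomized algorithms running in time*
$$(n/\varepsilon)^{O(1+\min(d,\ \log|\Sigma|))}$$
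*estimate $|C|$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and sample a nonempty $C$ within total variation distance $\varepsilon$ of uniform.*

In particular, the time is polynomial on the graphs of Theorem 1. It is also polynomial at every nesting depth when all headers are required, for instance for paths that cover all nodes.

**Theorem 3: one more edge.** *It is NP-complete to decide whether a path with given unary visit counts exists, for graphs obtained by adding one edge to a reducible graph with a single loop.*

### 3.2 The failure of successor attributes

Theorems 1 and 3 use the same loop body. In an acyclic digraph, a *cover* is a set of edges giving each non-sink exactly one outgoing edge and each non-source exactly one incoming edge. It partitions the nodes into *routes* from sources to sinks.

**Proposition 1: a body that evaluates a formula.** *From a Boolean formula $\psi$ of fan-in two and logarithmic depth, one can build in polynomial time an acyclic digraph with a source $\iota$ and distinct sinks $o_0,o_1$, with the following property. Its covers correspond bijectively to the assignments $z$, and in cover $z$ the route from $\iota$ ends at $o_{\psi(z)}$.*

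**Proof.** Barrington's theorem [4] gives, in polynomial time, a list of instructions, each selecting one of two permutations of $\{1,\dots,5\}$ according to one variable. Their product is the identity if $\psi(z)=0$, and a fixed 5-cycle otherwise.

Write each instruction as a constant permutation followed by conditional transpositions, and move the constants to the end by conjugation. This leaves $M$ instructions of the form "if $z_j=1$, swap $a$ and $b$". Their product sends $1$ to $c_{\psi(z)}$, where $c_0\ne c_1$. Append cancelling pairs of instructions so that every variable is read.

Create nodes $(c,t)$ for $1\le c\le5$ and $0\le t\le M$, and nodes $in_t,m_t,out_t$ for $1\le t\le M$. Suppose instruction $t$ swaps $a$ and $b$, and let $t^+$ be the cyclically next instruction reading the same variable. Add the edges $(c,t-1)\to(c,t)$ for $c\ne a,b$, and the eight edges below.

| Label 1 | Label 0 |
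|---|---|
| $m_t\to out_t$ | $m_t\to(a,t)$ |
| $(b,t-1)\to(a,t)$ | $(b,t-1)\to(b,t)$ |
| $(a,t-1)\to(b,t)$ | $(a,t-1)\to m_t$ |
| $in_t\to m_t$ | $in_t\to out_{t^+}$ |

The digraph is acyclic. Its $M+5$ sources are the $(c,0)$ and $in_t$, and its sinks are the $(c,M)$ and $out_t$. Every cover contains the unlabelled edges.

Read the table row by row, and continue with the table of $t^+$. Two consecutive edges are always the only two leaving some node, or the only two entering some node. A cover therefore takes alternate edges in this cyclic list. So for each variable it takes all the edges labelled 0 or all those labelled 1, and each such choice is a cover.

Label 1 swaps $a$ and $b$, while label 0 does not. Take $\iota=(1,0)$ and $o_i=(c_i,M)$. ∎

**Proof of Theorem 1.** Membership in NP is clear. Let $\varphi$ be a 3-CNF formula satisfied by neither constant assignment. Add two unused variables, and apply Proposition 1 to
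$$\psi=\varphi\vee[z=\mathbf 0]\vee[z=\mathbf 1].$$
Add a node $h$, the edges $v_s\to h$ and $o_1\to v_f$, an edge from $h$ to every source, and an edge to $h$ from every sink except $o_1$. The graph is reducible, and $h$ is its only header.

Order the sources with $\iota$ last. When $\psi(z)=1$, let $s_z$ be the path following the routes of cover $z$ in this order. The conjunction $lgg(s_{\mathbf0},s_{\mathbf1})$ fixes all visit counts and all successors of $h$. It does not fix the successor of any body node with two outgoing edges, so it contains every $s_z$.

Conversely, a path in this lgg visits each body node once, and hence uses some cover $z$. Its last route starts at $\iota$ and must lead to $v_f$. Thus $\psi(z)=1$ and the path is $s_z$.

A third path therefore exists exactly when $\varphi$ is satisfiable. In that case such paths form at least $2/3$ of the lgg, and the sampler would return one with probability at least $1/6$. ∎

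**Proof of Theorem 3.** Membership in NP is clear. Apply Proposition 1 to a 3-CNF formula $\psi$. Add $v_s\to h\to v_f$, edges from $h$ to all sources, and edges from all sinks to $h$. This graph is reducible with one loop. Now add the edge $o_0\to\iota$, and prescribe $M+5$ visits to $h$ and one visit to every other node.

One departure from $h$ goes to $v_f$. The other $M+4$ are needed for the sources other than $\iota$, so $\iota$ is entered through the new edge. The body edges used form a cover $z$.

If $\psi(z)=0$, the route from $\iota$ closes into a cycle that the path never enters, which is impossible. If $\psi(z)=1$, append that route to the one ending at $o_0$. All routes can then be traversed from $h$, with the prescribed counts. ∎

### 3.3 From paths to flows

From now on the graph is reducible and the attributes are predecessors. Raise $\ell_v$ to at least 1 for required nodes, and to at least $i$ if an equality concerns the $i$-th occurrence of $v$. Assume that the constraints at each node are consistent and that the equalities prescribe existing edges, never a back edge for a first arrival. Otherwise $C$ is empty.

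Give each node $v$ a word over its predecessors. Let $k_v$ be its length, except that $k_{v_s}=1$. The family of words is *balanced* if each $v$ occurs $k_v-[v=v_f]$ times in total. A word is *admissible* if it is empty or begins with a forward predecessor.

**Proposition 2: connectivity is local.** *Listing the successive predecessors of each node is a bijection from paths to balanced families of admissible words.*

**Proof.** The words of a path are balanced. They are admissible, since a first arrival cannot use a back edge.

Conversely, take a balanced admissible family and start at $v_f$. Repeatedly delete the last letter of the current word and move to that node. By balance, $v$ is reached at most $k_v$ times, so the process can stop only at $v_s$. At that point each node has as many remaining occurrences as remaining letters.

Suppose some word is still nonempty, and take the first such node in a topological order of the forward edges. Its first letter is a remaining occurrence of an earlier node, whose word is then nonempty too. This is a contradiction. So the process uses every letter, and it reads backward the unique path with these words. ∎

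When all the counts $k_v$ are fixed, this already makes $|C|\prod k_v!$ a permanent: positions in the words are matched with labelled copies of the letters they allow. The algorithm of [6] then applies. Variable counts need Lorentzian polynomials.

**Lorentzian polynomials.** A set of integer vectors with constant sum is *M-convex* if, for any members $\alpha,\beta$ and any $i$ with $\alpha_i>\beta_i$, it contains $\alpha-e_i+e_j$ for some $j$ with $\alpha_j<\beta_j$. A homogeneous polynomial $\sum c(\alpha)z^\alpha/\alpha!$ with $c\ge0$ is *Lorentzian* if its support is M-convex and every Hessian $(c(\alpha+e_i+e_j))_{ij}$, $\alpha\geq0$, has at most one positive eigenvalue. The zero polynomial is allowed.

By [7, Sections 2 and 3], the class is preserved by:

- products, nonnegative linear substitutions and nonnegative directional derivatives;
- convolution of the coefficient functions $c$;
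- taking the multi-affine part;
- polarization, which replaces $z^k$ by the average squarefree monomial of degree $k$ in $U$ new variables, for $U\ge\deg_z$.

Moreover, every member is a limit of members with all coefficients positive. One elementary fact is also used:

> (H) A quadratic form with at most one positive eigenvalue is nonpositive on the orthogonal complement, for that form, of any vector on which it is positive.

**Definition: signatures.** A *signature* is a finitely supported function $g(p;q)\ge0$ of nonnegative integer inputs $p$ and outputs $q$. It is *Lorentzian* if
$$\sum_{p,q} g(p;q)\,\frac{x^q}{q!}\,\frac{y^{U\mathbf 1-p}}{(U\mathbf 1-p)!}\tag{1}$$
is Lorentzian, where $U$ bounds all coordinates of the support.

Derivatives and convolution with monomials show that the choice of $U$ is immaterial, and that the support may be translated. Fixing a coordinate preserves the property, and so does multiplying signatures in separate coordinates.

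The property is also preserved by *gluing* an output to an input, that is, setting them equal and summing over their common value. To see this, convolve with the coefficient function of $(x+y)^U/U!$ in the two variables concerned, apply $\partial_x^U\partial_y^U$, and set $x=y=0$.

Three Lorentzian signatures are needed.

- The *splitter* has one input $k$, and value 1 when $|q|=k\in[\ell,u]$. For the interval $[0,U]$, polynomial (1) is $(y+\sum x_i)^U/U!$. For one output and any interval, the definition is checked directly. Gluing these two gives the general case.
- The *merger* has inputs $p_i\le U$, one output $k$, and value $k!/p!$ when $k=|p|$. Its support is a slice of a box, hence M-convex. Each nonzero Hessian is a positive multiple of a form
$$(t,\xi)\mapsto\Big(kt+\sum p_i\xi_i\Big)^2-\sum p_i(t+\xi_i)^2,$$
which has at most one positive eigenvalue.
- The *gate* has inputs $a\ge1$ and $b\ge0$, output $a+b$, and value $\binom{a+b-1}{b}$. It is a translated merger with two inputs.

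Now give each node $v$ a signature $g_v(p;q)$, indexed by its incoming and outgoing edges. It is zero unless
$$|p|+[v=v_s]=|q|+[v=v_f]\in[\ell_v,u_v].$$
Otherwise it counts the admissible words with letter counts $p$ that satisfy the equalities at $v$. For $X\subseteq\Sigma$, let $g_X$ result from gluing the $g_v$, $v\in X$, along the edges inside $X$. Proposition 2 says that $g_\Sigma=|C|$.

**Proposition 3: node signatures.** *If $v$ is not a header, or if $\ell_v\ge1$, then $g_v$ is Lorentzian.*

**Proof.** The prescribed positions exist in every allowed word, so they only translate the letter counts. If $v$ is not a header, or if its first letter is prescribed, a merger counts the arrangements of the free letters.

Otherwise, merge the $a$ free forward letters and the $b$ free back letters separately. A gate then counts the interleavings that begin with a forward letter. In both cases finish with a splitter, translating as needed. ∎

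### 3.4 Closing a loop

Proposition 3 fails at the header of an optional loop. There the forward and back counts $(a,b)$ may be $(0,0)$ or $(1,1)$ but not $(0,1)$, so the support is not even M-convex. The next result shows that the property returns once the whole loop has been glued.

**Proposition 4: the loop inequality.** *Let $Y(q,b)$ be a Lorentzian signature with outputs $(q,b)$ and a single input, equal to $|q|+b$. Suppose $Y(0,0)>0$, and put*
$$W(0)=Y(0,0),\qquad W(q)=\sum_{b\ge0}\binom{|q|+b-1}{b}Y(q,b)\quad(q\ne0).$$
*Then $W$, with outputs $q$ and single input $|q|$, is Lorentzian.*

**Proof.** Glue a two-input merger to $Y$, feeding it $b$ and sending its output to the input of $Y$. The result has the same support as $W$, so this support is M-convex.

Using a gate instead gives a Lorentzian signature that agrees with $W$ except at $q=0$. Only one Hessian of $W$ contains $W(0)$, namely that of $\partial_y^{U-2}$. It remains to check this one.

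For a real vector $\nu$ indexed like $q$, put
$$P_b=Y(0,b),\qquad Q_b=\sum_i\nu_iY(e_i,b),\qquad R_b=\sum_{i,j}\nu_i\nu_jY(e_i+e_j,b).$$
Taking the Schur complement of $W(0)$, the claim becomes
$$\sum_b(b+1)R_b\le\frac{1}{P_0}\Big(\sum_bQ_b\Big)^2.\tag{2}$$

The support of $Y$ is M-convex and contains $(0,0)$, so it is closed under decreasing $(q,b)$. Hence there is an $m$ with $P_b>0$ for $b\le m$ and $Y(\cdot,b)=0$ for $b>m$.

Introduce unknowns $t,\gamma_1,\dots,\gamma_m$. Put $\gamma_0=\beta_m=0$ and
$$\alpha_b=-t-b\gamma_b\quad(0\le b\le m),\qquad \beta_{b-1}=t+(b+1)\gamma_b\quad(1\le b\le m).$$
Here and below, terms with a zero factor are omitted. Then
$$(b+1)\alpha_b+b\beta_{b-1}=-t\qquad(0\le b\le m).\tag{3}$$
Choose the unknowns so that
$$Q_b+\alpha_bP_b+\beta_bP_{b+1}=0\qquad(0\le b\le m).\tag{4}$$

This square linear system is nonsingular. Indeed, take a solution with all $Q_b=0$ and, changing signs if necessary, with $t\ge0$. Then $\alpha_m=0$. If $\alpha_b\ge0$, then (3) gives $\beta_{b-1}\le0$ and (4) gives $\alpha_{b-1}\ge0$. Thus $-t=\alpha_0\ge0$, so $t=0$. The same descent now shows that all the unknowns vanish.

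Take $U\ge m+2$. Consider the Hessian of $Y$ obtained by differentiating $b$ times in the variable of the last output and $U-b-2$ times in $y$. Form the vector with entries $\nu$ on the outputs $q$, $\beta_b$ on the last output, and $\alpha_b$ on $y$. By (4) it is orthogonal to the $y$ direction, on which the form equals $P_b>0$. Fact (H) gives
$$R_b+2\alpha_bQ_b+2\beta_bQ_{b+1}+\alpha_b^2P_b+2\alpha_b\beta_bP_{b+1}+\beta_b^2P_{b+2}\le0.$$

Multiply by $b+1$ and sum over $0\le b\le m$. By (3), every $Q_b$ has coefficient $-2t$. The coefficient of $P_0$ is $t^2$. For $1\le b\le m$, the coefficient of $P_b$ is
$$\begin{aligned}&(b+1)\alpha_b^2+2b\,\alpha_{b-1}\beta_{b-1}+(b-1)\beta_{b-2}^2\\&\qquad=b^2(b+1)\gamma_b^2-2b(b^2-1)\gamma_b\gamma_{b-1}+b^2(b-1)\gamma_{b-1}^2.\end{aligned}$$
This is nonnegative, because $b^2(b^2-1)^2\le b^4(b^2-1)$. Therefore
$$\sum_b(b+1)R_b\le2t\sum_bQ_b-t^2P_0,$$
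and maximizing the right side over $t$ gives (2). ∎

**Proposition 5: loop signatures.** *The signature $g_L$ of every optional loop $L$ is Lorentzian.*

**Proof.** Use induction on $|L|$, and let $h$ be the header. Glue together the splitter of $h$, the maximal loops strictly inside $L$, the remaining nodes of $L\setminus\{h\}$, and a merger of the back edges into $h$.

By induction and Proposition 3, the result is a Lorentzian signature $Y(q,b)$. Here $q$ is the flow leaving $L$ and $b$ is the total flow returning to $h$. Since $L$ contains no required node, $Y(0,0)>0$.

A word at $h$ with $|q|\ge1$ forward letters has $\binom{|q|+b-1}{b}$ admissible interleavings. With no forward letter it must be empty. So $g_L$ is the signature $W$ of Proposition 4, glued to a merger of the forward edges into $h$. ∎

### 3.5 Divide to count

The values of $g_L$ are themselves solutions of counting problems, and can only be estimated. The summation routine must therefore tolerate inexact weights. Given $N$ disjoint pairs $\{x_i,y_i\}$, a *transversal* is a set with one element from each pair.

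**Proposition 6: summing inexact weights.** *Let $\sum_Sf(S)z^S$ be a multi-affine Lorentzian polynomial of degree $N$ in the $2N$ paired variables. Suppose we have a transversal $S_0$ with $f(S_0)>0$, and an oracle for a function $\hat f$ with $B$-bit rational values and $f/2\le\hat f\le2f$. For $0<\eta<1$, the sum of $\hat f$ over transversals can be estimated within a factor $e^{\pm\eta}$, with probability at least $3/4$, in time polynomial in $N$, $B$ and $1/\eta$.*

The proof is in Section 4.

**Proof of Theorem 2.** Put $\eta=\varepsilon/(2|\Sigma|)$ and $U=\max u_v$. Let $X$ be $\Sigma$ or an optional loop, with its entering and leaving flows fixed. The following procedure estimates $g_X$ within a factor $e^{\pm\eta|X|}$, and recognizes the value zero exactly.

*Dividing.* If $X=\Sigma$, partition it into *blocks*: the maximal optional loops, and single nodes.

Now let $X$ be a loop. A loop that no flow enters carries no flow, by the topological argument of Proposition 2. So $g_X(0;q)=[q=0]$. If flow does enter, form a maximal chain
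$$X=L_0\supset L_1\supset\dots\supset L_m,$$
where each loop is a largest loop strictly inside the previous one. Split the sum into cases, according to the last loop $L_r$ of the chain that is entered.

In case $r$, set $\ell_v=1$ at the headers of $L_0,\dots,L_r$. If $r<m$, also set $u_v=0$ throughout $L_{r+1}$, so that the polynomials (1) of those nodes become monomials. The blocks are the maximal loops inside $X$ that are neither in the chain nor inside $L_{r+1}$, and single nodes. Every loop block has at most $|X|/2$ nodes.

In all cases, the block signatures are Lorentzian by Propositions 3 and 5.

*Finding a positive term.* A flow of positive weight satisfies the following conditions:

- It respects conservation, the node bounds and the boundary values.
- Each edge carries at least as many units as there are equalities prescribing it.
- At a header with $\ell_v\ge1$ and a free first letter, the forward edges carry at least one further unit in total.

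After splitting nodes, this is a flow problem with lower and upper bounds. If it is infeasible, the case contributes zero. Otherwise compute an integral solution of minimum total flow.

This solution uses no back edge inside a loop block. Tracing the flow backward from such an edge would reveal a cycle inside the block, where there are no lower bounds, and the cycle could be subtracted. Every node therefore has an admissible word, and the flow has positive weight. For $X=\Sigma$, this decides emptiness.

*Summing.* Call an edge inside $X$ a *wire* unless it lies inside a loop block. Give each wire $e$ its own $U$ pairs. For a set $S$, let $q_e$ be the number of its $x$-elements on $e$, and $U-p_e$ the number of its $y$-elements on $e$. Define
$$f(S)=\prod_{\text{blocks}}g(p;q)\ \prod_{\text{wires }e}\frac{(U-q_e)!\,p_e!}{U!},$$
where $g$ is $g_v$ for a single node and $g_L$ for a loop block.

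Up to a constant, $f$ is the coefficient function of the polarized product of the polynomials (1). It is therefore Lorentzian. On a transversal $p_e=q_e$, and the last factor cancels the $\binom U{q_e}$ ways to represent this value. So the transversal sum of $f$ is the contribution of the case. The flow found above supplies $S_0$, and shows that the degree equals the number of pairs.

Obtain $\hat f$ by replacing the values of the loop blocks with recursive estimates. Store these estimates, so that they may be regarded as drawn in advance. Each is a median of polynomially many runs, which allows a union bound over all of the at most $|\Sigma|(U+1)^{|E|}$ possible arguments.

The loop blocks are disjoint and miss at least one node of $X$. So with high probability $\hat f$ is everywhere within a factor $e^{\eta(|X|-1)}<2$ of $f$. Apply Proposition 6 with accuracy $\eta/2$, amplify by medians, and add the cases. Nonzero values of $g_X$ are integers with polynomially many bits. Clip the estimate to this range and round it to polynomially many bits, within the remaining accuracy $\eta/2$.

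*Running time.* Each call makes polynomially many recursive calls, all with the same $\eta$. Below the top level, each step passes to a strictly inner optional loop of at most half the size. The recursion depth is thus $O(1+\min(d,\log|\Sigma|))$.

*Sampling.* Use self-reduction [8]. Fix the visit counts one at a time, then the letters, choosing each value in proportion to its estimated number of completions. Added constraints never increase $d$. There are $O(n^2)$ estimates, so it suffices to give each a relative error and a failure probability of order $\varepsilon/n^2$. ∎

## 4 Validation of the Summation Routine

This section proves Proposition 6. Section 4.1 is the transport argument of [9]. It is stated there for matroid rank weights, so it is written out here for general Lorentzian weights. Section 4.2 turns it into an algorithm that needs only $\hat f$.

### 4.1 A variance inequality

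An $N$-set has *type $ij$* if pair $i$ is empty, pair $j$ is full, and every other pair contributes one element. For a partial transversal $\sigma$, consider the sets that agree with $\sigma$ on its pairs. Let $Z^\sigma$ be the $f$-weight of the transversals among them, and $c^\sigma_{ij}$ the weight of those of type $ij$. An empty $\sigma$ is omitted.

Given multipliers $w_{ij}>0$, put $F=f$ on transversals, $F=w_{ij}f$ on type $ij$, and $F=0$ elsewhere. For a real function $H$ on $N$-sets, let
$$\mathcal E(H)=\sum_{\{S,S'\}:\,|S\triangle S'|=2}\min(F(S),F(S'))\,(H(S)-H(S'))^2.$$

**Proposition 7: variance on transversals.** *Let $\Lambda\geq1$ bound all ratios $c^\sigma_{ij}/Z^\sigma$ with $Z^\sigma>0$. Suppose each multiplier satisfies $w_{ij}=\Lambda$ or $w_{ij}c_{ij}\ge Z/8$. Then*
$$\min_\mu\sum_{S\text{ transversal}}f(S)(H(S)-\mu)^2\le17N\,\mathcal E(H).$$

**Proof.** Inequalities (5) and (6) below are proved for strictly positive $f$. They extend by continuity, since $f$ is a limit of positive multi-affine Lorentzian weights.

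*Type weights.* Fix $\sigma$ and identify the two variables of each free pair. Extract degree one in all free pairs except $i,j$. This gives a Lorentzian quadratic, whose Hessian has nonpositive determinant.

Keeping instead three pairs $i,j,k$ and differentiating once in $k$ gives a $3\times3$ Hessian. Its determinant is nonnegative and, with $\sigma$ suppressed, equals $8(Zc_{ik}c_{jk}-c_{ij}c_{jk}^2-c_{ji}c_{ik}^2)$. Hence
$$4c^\sigma_{ij}c^\sigma_{ji}\le(Z^\sigma)^2,\qquad c^\sigma_{ij}c^\sigma_{jk}\le Z^\sigma c^\sigma_{ik}.\tag{5}$$

*Transport.* Fix a free pair $i$. Let $Z_x,Z_y$ be the weights of the transversals extending $\sigma+x_i$ and $\sigma+y_i$, and let $\mu_x,\mu_y$ be the corresponding means of $H$. Relabel so that the other free pairs are $1,\dots,m$. Write $f[A\mid J]$ for the sum of $f(A\cup\tau)$ over the transversals $\tau$ of a set $J$ of pairs.

A set $A$ of *level $j$* consists of $\sigma$ and one element from each of the pairs $1,\dots,j$. Its *slots* are $x_i$, $y_i$ and the partners of these $j$ elements. The slots receive coefficients $\lambda(a)$ satisfying the balance condition
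$$\sum_a\lambda(a)\,f[A+a\mid{>}j]=0.$$
At level 0, take $\lambda(x_i)=1/Z_x$ and $\lambda(y_i)=-1/Z_y$. For $A$ of level $j-1$, put
$$D=\sum_a\lambda(a)f[A+a+x_j\mid{>}j],\qquad z=f[A+x_j+y_j\mid{>}j].$$
The children $A+x_j$ and $A+y_j$ keep the old coefficients. Their new slots receive $-D/z$ and $D/z$ respectively, which preserves balance.

For a pair $k$ beyond the level of $A$, let $J$ be the set of the other such pairs, and put
$$\Phi_k(A)=-\sum_{a\ne b}\lambda(a)\lambda(b)f[A+a+b\mid J].$$
When $A$ is split on a pair other than $k$, the values at its children add up to $\Phi_k(A)$, because the terms with a new slot cancel. So the sum of $\Phi_j$ over level $j-1$ equals its value at level 0, which is $2c^\sigma_{ji}/(Z_xZ_y)$.

For $A$ of level $j-1$, consider the matrix $f[A+a+b\mid{>}j]$, with zero diagonal, indexed by the slots together with $x_j,y_j$. It is the Hessian of a Lorentzian quadratic. By balance, the vector $\lambda+(D/z)(e_{x_j}-e_{y_j})$ is orthogonal to $e_{x_j}+e_{y_j}$. Fact (H) gives $2D^2/z\le\Phi_j(A)$.

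Call the sets of level $m$ *leaves*. A set of type $ij$ agreeing with $\sigma$ arises as $A+a$ from two leaves, with opposite coefficients. Therefore
$$\mu_x-\mu_y=\sum_{A\text{ leaf}}\sum_a\lambda(a)f(A+a)\big(H(A+a)-H(A+a^*)\big).$$
Here $a^*$ is a slot maximizing $F(A+a)$, and the subtraction is allowed by balance.

In $\sum_{A,a}\lambda(a)^2f(A+a)$, pair $i$ contributes $1/Z_x+1/Z_y$. Pair $j$ contributes the sum of $2D^2/z$ over level $j-1$. Cauchy–Schwarz now gives
$$\frac{Z_xZ_y}{Z^\sigma}(\mu_x-\mu_y)^2\le\Big(1+2\sum_j\frac{c^\sigma_{ji}}{Z^\sigma w_{ij}}\Big)\mathcal E_\sigma(H),\tag{6}$$
where $\mathcal E_\sigma$ collects the terms of $\mathcal E$ for which $S\cap S'$ is a leaf. If $Z_xZ_y=0$, the left side is read as zero.

*Choosing the pair.* Suppose $Z^\sigma>0$, and put $\theta_{ij}=c_{ij}c^\sigma_{ji}/(ZZ^\sigma)$. By (5), $\theta_{ij}\theta_{ji}<1$ and $\theta_{ij}\theta_{jk}\le\theta_{ik}$. The relation $\theta_{ij}>1$ is thus acyclic, and some free $i$ has $\theta_{ij}\le1$ for all other free $j$. For this $i$, each fraction in the sum in (6) is at most 8.

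Build a decision tree by always branching on such a pair. By the law of total variance, the left sides of (6) add up to the quantity to be bounded. No term of $\mathcal E$ is used twice, because $S\cap S'$ determines $\sigma$: follow the tree until it asks for the empty pair. ∎

### 4.2 Annealing

**Proof of Proposition 6.** For $0\le k\le K$, put
$$\hat f_k(S)=\hat f(S)\,\Big(1-\frac1{2N}\Big)^{(K-k)|S\setminus S_0|}.$$
Define $f_k$ from $f$ in the same way; it is Lorentzian. Let $\hat Z_k$ and $\pi_k$ be the total weight and the distribution of transversals under $\hat f_k$. A polynomial $K$ ensures $\pi_0(S_0)\ge e^{-\eta/2}$. Also $1\le\hat f_{k+1}/\hat f_k\le2$ on the support.

Choose $\Lambda=2^{\mathrm{poly}}$ bounding the ratios of Proposition 7 for all $f_k$ and $\hat f_k$. Each stage $k$ has its own multipliers, initially equal to $\Lambda$.

*The chain.* At stage $k$, run the lazy Metropolis chain that proposes a uniform one-element exchange, with the weights $F$ formed from $\hat f_k$. Its *trace* is the sequence of its visits to transversals. Two standard facts about reversible chains are used [15]:

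- The trace is reversible for $\pi_k$, and its unnormalized Dirichlet form is the minimum of that of the chain over all extensions of the function.
- One trace step started from $\pi_k$ spends expected time at most $w_{ij}\hat c_{ij}/\hat Z_k$ in type $ij$, where $\hat c_{ij}$ is the $\hat f_k$-weight of that type.

Suppose the multipliers satisfy the hypothesis of Proposition 7 for $f_k$. Passing to $\hat f_k$ costs a factor 4, so the trace has spectral gap $\Omega(N^{-3})$. Hence a polynomial number $\tau$ of trace steps brings any start within a pointwise factor $1\pm\eta/(20K)$ of $\pi_k$.

*Trials.* A *sweep* starts at $S_0$ and takes $\tau$ trace steps at each stage $0,\dots,K-1$. A *trial* makes $M$ independent sweeps. It estimates $\hat Z_{k+1}/\hat Z_k$ by averaging $\hat f_{k+1}/\hat f_k$ at the end of stage $k$, and returns $\hat f(S_0)$ times the product of these estimates. By Hoeffding's inequality, the result is within $e^{\pm\eta}$ of $\hat Z_K$ except with probability $\delta$, for $M$ polynomial in $K$, $1/\eta$ and $\log(1/\delta)$.

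*Adjusting the multipliers.* If a trial spends more than $R$ steps in one type at one stage, abandon it, halve that multiplier, and start a new trial. Call the type *light* at that stage if $w_{ij}\hat c_{ij}\le\hat Z_k$.

As long as no light type is halved, every altered multiplier satisfies $w_{ij}\hat c_{ij}>\hat Z_k/2$. This implies the hypothesis of Proposition 7, and also $w_{ij}\ge1/(2\Lambda)$. So there are at most $T=1+\lceil KN^2\log_2(2\Lambda^2)\rceil$ trials.

Consider such a trial run without interruption. Each stage starts from a law at most $4\pi_k$, and trace steps preserve this bound. The expected time spent in a light type is thus at most $4\tau M$. By Markov's inequality, some light type exceeds $R$ steps with probability at most $4\tau MKN^2/R$.

Take $\delta=1/(8T)$ and $R=32T\tau MKN^2$, and stop after at most $T$ trials. By a union bound, with probability at least $3/4$ no light type is halved and the first completed trial is correct. Each trial takes $O(MK\tau+KN^2R)$ steps. ∎

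## 5 Discussion and Perspectives

Uniform path generation for testing goes back to [2]. Occurrence constraints can be added to that method by a product automaton, whose size is exponential in the number of constrained nodes. Theorem 2 allows every node to be constrained. It supplies the almost uniform lgg samples that the analysis in [1] calls for, provided the graph is reducible, predecessors are used, and visit bounds replace the length bound. Theorem 1 shows that the original attributes admit no general polynomial-time sampler unless NP = RP. All paths in its proof have the same length, so a length bound does not help.

Hardness of path selection under forbidden pairs is classical [11]. Theorem 1 differs in that no constraint relates two attributes and two solutions are supplied. Hamiltonian problems are polynomial on reducible graphs [12]. Connected flows with prescribed visits are NP-complete in general, and polynomial for bounded treewidth [13]. These are decision and optimization results. Theorem 2 counts and samples with no treewidth assumption, and Theorem 3 places hardness one edge away from a single loop. The reductions use arbitrary forward jumps, so they say nothing about programs of bounded treewidth.

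Several tools are borrowed. The encoding in Proposition 2 is the time reversal of the one behind the BEST theorem [5]. The representation of flow counts by Lorentzian coefficients follows [14]. Learned multipliers come from [6], and the transport argument from [9].

The closest counting results are [9] and Chen and Liu [10]. Theorem 1.6 of [10] handles log-concave weights with evaluation oracles, and together with Propositions 2 and 3 it would give the case $d=0$. It does not apply directly to optional loops, whose header signatures are not Lorentzian and whose glued signatures have no exact oracle. Propositions 4 and 6 address these two points.

Two questions remain open. The first is whether Theorem 2 holds in polynomial time for unbounded nesting of optional loops; only a quasi-polynomial bound is proved here. The second is whether a separate constraint on total length can be added when the visit counts vary. Finally, the algorithm has large exponents and has not been implemented.
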